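# Forward TPTL: Partial Adjacency Beyond One Variable over Finite Timed Words

Claude

*Autonomous unpublished manuscript*

**Abstract.** Timed Propositional Temporal Logic (TPTL) adds freeze variables to Linear Temporal Logic, and its satisfiability problem is undecidable. Krishna, Madnani, Nag and Pandya showed that its partially adjacent fragment with one variable is decidable over finite timed words. We extend their theorem to a fragment, Forward TPTL, in which any number of variables may carry adjacent and punctual guards. All our results concern finite timed words, the pointwise semantics and integer endpoints.

The main new construct is a multi-variable block evaluated at a time $t$. Its existential obligations must be met at or after $t$, and its universal obligations concern only times before $t+1$. Within $[t+1,t+2)$ it may also maintain invariants from a finite set $H$ of propositional formulae. We prove that satisfiability is decidable if and only if $H$ is linearly ordered by implication. When such an $H$ is part of the input, the problem is $\mathbf F_{\varepsilon_0}$-complete, already with two variables, and so has no primitive recursive reduction to future Metric Temporal Logic. For $H=\emptyset$ it is $\mathbf F_{\omega^\omega}$-complete. The syntax of Forward TPTL is not closed under negation. It has a Boolean closed subclass which, together with its mirror image, is strictly more expressive than partially adjacent 1-TPTL.

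## 1. Introduction

Metric Temporal Logic (MTL) specifies real-time behaviour by attaching intervals to the modalities Until and Since. With both modalities and punctual intervals such as $[1,1]$, satisfiability is undecidable [2]. Alur, Feder and Henzinger [1] regained decidability by excluding punctual intervals. Ouaknine and Worrell [18] regained it over finite words by excluding Since. Madnani, Krishna and Pandya [16] combined these results: over finite words, punctual intervals may be kept in one direction of time.

TPTL [3] records the current time in a variable $x$ and later tests guards $T-x\in I$. Banning punctual intervals is useless here, because two intervals that share an endpoint recreate one. Krishna, Madnani, Mazo and Pandya [14] therefore banned such *adjacent* intervals and obtained a decidable fragment of 1-TPTL, the logic with one variable. Krishna, Madnani, Nag and Pandya [15] then proved that over finite words it suffices to ban adjacency in one direction. Their logic, partially adjacent 1-TPTL, is our starting point.

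The decidable multi-variable fragments closest to ours give up punctuality. Unilateral TPTL uses only one-sided guards [13]. Ho, Krishna, Madnani, Majumdar and Pandya [11] proved it decidable with past modalities, and showed that its additional variables add no expressive power. Recent work on existentially punctual formulae [12] admits punctual modalities at restricted places in an extension of MTL, so that a translation to timed automata remains possible.

We ask how far the theorem of [15] extends when several variables with adjacent guards are in use at the same time. Section 3.1 defines a fragment $\mathsf{FwTPTL}[H]$, parametrised by a finite set $H$ of propositional invariants. We call $H$ a *chain* if, of any two of its members, one implies the other. We make three contributions, all over finite timed words.

1. **Decidability.** If $H$ is a chain, satisfiability of $\mathsf{FwTPTL}[H]$ is decidable (Theorem 3.1). The case $H=\emptyset$, together with its mirror image, already contains partially adjacent 1-TPTL. Our proof does not use the theorem of [15].
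2. **The exact boundary and complexity.** If $H$ is not a chain, satisfiability is undecidable. With the chain as part of the input it is $\mathbf F_{\varepsilon_0}$-complete. Both lower bounds hold with two variables (Theorem 4.1). The procedures of [15, 16] end in a reduction to future MTL. For our logic no primitive recursive reduction of that kind exists (Corollary 4.2).
3. **Expressiveness.** A Boolean closed subclass of $\mathsf{FwTPTL}[\emptyset]$ contains the future-adjacent half of the logic of [15]. It also defines a property that even unrestricted 1-TPTL with Until and Since cannot define (Theorem 5.1).

**Sources of the techniques.** We reduce to and from the priority channel systems of Haase, Schmitz and Schnoebelen [9]. Decker and Thoma [8] used these systems for an $\mathbf F_{\varepsilon_0}$-complete freeze logic on data words with ordered attributes, which is the nearest untimed analogue of our result. Reading a punctual constraint as a faulty channel goes back to [18]; see also [4]. Witness propositions and auxiliary time points are used as in [15, 16]. Lemma 3.2 combines the superposition of unit intervals from [17] with the usual halving of distances in locality arguments. Lemma 3.3 splits a formula at the endpoints of its intervals, as in [15], and keeps only extremal obligations in each unit interval, as in [1, 14]. The dense words of Section 5 follow an idea of Hirshfeld and Rabinovich [10].

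## 2. Preliminaries

A *timed word* is a finite non-empty sequence $\rho=(\sigma_1,\tau_1)\cdots(\sigma_n,\tau_n)$, where each $\sigma_i$ is a set of propositions and $0=\tau_1\le\dots\le\tau_n$ are reals. Several positions may share a timestamp. The convention of [15] that each $\sigma_i$ is non-empty can be imposed by an untimed conjunct and affects none of our results.

### 2.1. Timed Propositional Temporal Logic

We write TPTL in negation normal form:
$$\varphi::=p\mid\neg p\mid\top\mid\bot\mid T-x\in I\mid x.\varphi\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\varphi\,\mathsf U\,\varphi\mid\varphi\,\mathsf S\,\varphi\mid\Box\varphi\mid\boxminus\varphi .$$
The endpoints of $I$ lie in $\mathbb Z\cup\{-\infty,\infty\}$. At position $i$, the formula $x.\varphi$ evaluates $\varphi$ with $x$ set to $\tau_i$, and the guard $T-x\in I$ tests whether $\tau_i-x\in I$.

All modalities are strict. Thus $\varphi\,\mathsf U\,\psi$ holds at $i$ if $\psi$ holds at some $j>i$ and $\varphi$ holds at all positions strictly between, and $\Box\varphi$ holds at $i$ if $\varphi$ holds at every $j>i$. The modalities $\mathsf S$ and $\boxminus$ are their past versions. We put $\Diamond\varphi=\top\,\mathsf U\,\varphi$, $\Diamond^{\mathsf{ns}}\varphi=\varphi\vee\Diamond\varphi$ and $\Box^{\mathsf{ns}}\varphi=\varphi\wedge\Box\varphi$.

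A formula is *closed* if the variable of each guard is bound by a freeze quantifier. A closed formula is *satisfiable* if it holds at position 1 of some timed word.

The *mirror image* $\varphi^{\mathsf m}$ exchanges $\mathsf U$ with $\mathsf S$, $\Box$ with $\boxminus$, and $I$ with $-I$. Reversing timed words shows that $\varphi$ is satisfiable if and only if $\Diamond^{\mathsf{ns}}(\Box\bot\wedge\varphi^{\mathsf m})$ is. Hence our decidability and complexity results transfer to the mirror images of our logics.

### 2.2. Partially Adjacent 1-TPTL

A set of intervals is *negatively non-adjacent* if no negative integer is both a left endpoint and a right endpoint of intervals in the set. The logic $\mathsf{NA}^-$ consists of the 1-TPTL formulae in which the guards bound by each freeze quantifier use such a set. Its mirror image is $\mathsf{NA}^+$. Partially adjacent 1-TPTL is $\mathsf{NA}^-\cup\mathsf{NA}^+$.

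**Theorem 2.1** ([15]). *Satisfiability of partially adjacent 1-TPTL over finite timed words is decidable.*

### 2.3. Channel Systems

A channel system has finitely many control states, finitely many FIFO channels and a finite linearly ordered set of messages. We list the contents of a channel with the newest message first. A *reliable step* changes the state according to a rule and either prepends a message to a channel or removes a specified last message. Steps that only change the state can be simulated on a spare channel.

In a *lossy* system, any message may also disappear at any time. In a *priority* system, the additional steps are *superseding steps*, which replace a factor $ab$ with $b\le a$ by $a$. Define
$$a_1\cdots a_l\sqsubseteq v\quad\text{iff}\quad v=a_1v_1\cdots a_lv_l\ \text{ where every letter of } v_i \text{ is at most } a_i .$$
Then $u\sqsubseteq v$ if and only if superseding steps lead from $v$ to $u$ [9, Lemma 3.3]. (Words are written in the opposite direction in [9].) The *reachability problem* asks whether one given configuration can reach another.

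**Theorem 2.2.** *With the whole system, including its messages, as input, reachability is*

1. *undecidable for reliable systems* [5];
2. $\mathbf F_{\omega^\omega}$*-complete for lossy systems* [7, 20];
3. $\mathbf F_{\varepsilon_0}$*-complete for priority systems* [9].

The fast-growing classes $\mathbf F_\alpha$, and completeness for them, are as in [19]. Both classes above are closed under primitive recursive reductions. The hierarchy is strict, so no $\mathbf F_{\varepsilon_0}$-hard problem lies in $\mathbf F_{\omega^\omega}$. Satisfiability of future MTL over finite timed words is $\mathbf F_{\omega^\omega}$-complete [18, 19].

## 3. Satisfiability Checking for Forward TPTL

We first define the logic and state the decidability theorem. We then introduce an intermediate untimed logic and give the proof.

### 3.1. Forward TPTL

Let $H$ be a finite set of propositional formulae. The formulae of $\mathsf{FwTPTL}[H]$ are
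$$\varphi::=p\mid\neg p\mid\top\mid\bot\mid x.\alpha\mid x.\beta\mid x.\gamma .$$
The last three forms are called *blocks*. Every block must be closed. Blocks of the three kinds may be nested freely.

**One-variable blocks** $x.\alpha$ are given by
$$\alpha::=\varphi\mid T-x\in I\mid\alpha\wedge\alpha\mid\alpha\vee\alpha\mid\alpha\,\mathsf U\,\alpha\mid\alpha\,\mathsf S\,\alpha\mid\Box\alpha\mid\boxminus\alpha ,$$
where the guards outside nested blocks use a negatively non-adjacent set of intervals. We drop a freeze quantifier that binds nothing. These blocks alone generate $\mathsf{NA}^-$.

**Universal blocks** $x.\beta$ use any variables and any intervals:
$$\beta::=\varphi\mid T-y\in I\mid\beta\wedge\beta\mid\beta\vee\beta\mid y.\beta\mid\Box\beta\mid\boxminus\beta .$$

**Forward blocks** $x.\gamma$ also use any variables and any intervals. We call $x$ the *anchor*, and write
$$\gamma^{\exists}=\gamma\wedge(T-x\ge0),\qquad \gamma^{\forall}=\gamma\vee(T-x\ge1).$$
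With $y$ arbitrary, $z\ne x$ and $h\in H$, the grammar is
$$\gamma::=\varphi\mid T-y\in I\mid\gamma\wedge\gamma\mid\gamma\vee\gamma\mid z.\gamma\mid\gamma^\forall\,\mathsf U\,\gamma^\exists\mid\gamma^\forall\,\mathsf S\,\gamma^\exists\mid\Box\gamma^\forall\mid\boxminus\gamma^\forall\mid h\,\mathsf H_x\,\gamma .$$
The *hold* formula $h\,\mathsf H_x\,\gamma$ abbreviates the TPTL formula
$$T-x\in[1,2)\ \wedge\ h\ \wedge\ z.\boxminus(T-z<0\vee h)\ \wedge\ h\,\mathsf U\,\big(\gamma\wedge T-x\in[1,2)\big).$$
It is an Until inside $[x+1,x+2)$ whose invariant starts at the first position with the current timestamp. The third conjunct is vacuous when timestamps are distinct.

We omit the guards in $\gamma^\exists$ and $\gamma^\forall$ when they do not change the meaning.

*Example 1.* The forward block
$$x.\boxminus\big(\neg\mathit{req}\vee y.\Diamond(\mathit{ack}\wedge T-y>5\wedge T-x\in[0,5))\big)$$
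says that for every earlier request, at time $y$, there is an acknowledgement in $(y+5,x+5)$ that is not earlier than $x$.

*Example 2.* The forward block
$$x.\Big(\mathit{busy}\ \mathsf U\ \big(\mathit{done}\wedge T-x<1\wedge z.\Diamond(T-x=1\wedge h\,\mathsf H_x\,(T-z=1))\big)\Big)$$
says that the current activity ends at a time $z<x+1$, that events occur at $x+1$ and $z+1$, and that $h$ holds from the first of them until the second. A typical chain consists of thresholds on one quantity, such as $\mathit{load}\le1,\ \mathit{load}\le2,\dots$

**Theorem 3.1.** *Given a chain $H$ and a formula of $\mathsf{FwTPTL}[H]$, satisfiability over finite timed words is decidable and lies in $\mathbf F_{\varepsilon_0}$. For $H=\emptyset$ it lies in $\mathbf F_{\omega^\omega}$.*

### 3.2. Order Formulae and Links

Fix finitely many unary predicates, one of which is called $G$. A *valuation* interprets $G$ as a set $\{g,\dots,g+m\}$ of consecutive integers with $m\ge1$, and every other predicate as a finite subset of $[g,g+m)$. The intervals $[r,r+1)$ for integers $g\le r<g+m$ are its *rows*.

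The *word* of a valuation lists, from left to right, the non-empty sets of predicates that hold at a point. It has the shape
$$w_1\cdots w_m\,\{G\},\tag{1}$$
where $G$ belongs to the first letter of each $w_r$ and to no other letter of $w_r$.

An *order formula* is a first-order formula over $(\mathbb R,<)$ and these predicates. It has no metric atoms. However, for points $u,u'$ in rows, it can compare $\lfloor u'\rfloor-\lfloor u\rfloor$ with any fixed integer by counting points of $G$.

We use the composition method for labelled linear orders [21]. For each quantifier rank there are finitely many first-order *types*, each defined by a formula. The type of a finite ordered sum, possibly with distinguished points, is determined by the types of the summands. It can be computed from them in primitive recursive time.

A valuation with word $e_1\cdots e_l$ is isomorphic to $\mathbb R+e_1+\mathbb R+\dots+e_l+\mathbb R$, with unlabelled copies of $\mathbb R$. So the truth of an order sentence depends only on the word. Taking types as states, we can compute a finite automaton for the words of its models.

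A *link* is a pair $(X,Y)$ of predicates other than $G$. It is *respected* if $X+1\subseteq Y$, and *exact* if $X+1=Y$.

### 3.3. Proof of Theorem 3.1

Let $\varphi_0$ be the given formula, which we may assume is a block. Let $K\ge2$ bound the absolute values of its finite endpoints. We translate $\varphi_0$ into an order sentence with links, and then implement the links by priority channels.

#### Step 1: Flattening

Introduce a fresh proposition $q_\theta$ for each block $\theta$ of $\varphi_0$. Let $\theta^\flat$ be $\theta$ with its maximal proper sub-blocks replaced by their propositions. Consider the condition

> $(*)$ $q_{\varphi_0}$ holds at position 1 and, for each $\theta$, every position carrying $q_\theta$ satisfies $\theta^\flat$.

A model of $\varphi_0$ satisfies $(*)$ once each $q_\theta$ is placed exactly where $\theta$ holds. Conversely, sub-blocks occur only positively. So under $(*)$, induction on nesting shows that $q_\theta$ implies $\theta$. Hence $(*)$ and $\varphi_0$ are equisatisfiable.

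#### Step 2: Simultaneous positions

The standard translation makes $(*)$ a first-order sentence about positions, with atoms $i<j$, $p(i)$ and $\tau_j-\tau_i\in I$. Call the word formed by all positions with one timestamp a *burst*.

Replace each burst by one of the same type, taken at the rank of this sentence. The sentence keeps its truth value: Duplicator plays the Ehrenfeucht–Fraïssé game in each burst separately, and metric atoms depend only on which bursts are chosen. A burst longer than the number of types has two non-empty prefixes of the same type and can be shortened. We may therefore take all bursts from a computable finite set $\mathcal B$.

Up to a shift in time, a timed word is now a family $(P_B)_{B\in\mathcal B}$ of pairwise disjoint finite sets of reals, not all empty. A position is a triple $(B,\ell,s)$ with $s\in P_B$ and $1\le\ell\le|B|$. A quantifier over positions becomes a finite conjunction or disjunction over $(B,\ell)$, followed by a quantifier over $s\in P_B$. Once the pairs $(B,\ell)$ are fixed, propositional atoms are constants, and the order of two positions is expressed by $s<s'$ or $s\le s'$.

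Let $\mathrm{bad}(B)$ be the set of $h\in H$ violated by some letter of $B$. If $h\in\mathrm{bad}(B)$ and $h'\in H$ implies $h$, then $h'\in\mathrm{bad}(B)$. Since $H$ is a chain, **the sets $\mathrm{bad}(B)$ are linearly ordered by inclusion**. This is our only use of the hypothesis on $H$.

#### Step 3: Two kinds of requirements

A *cut requirement* consists of a predicate $Q$ and an order formula $\psi(z_{-K},\dots,z_K)$. For each $c<0$, the formula must be *increasing* in $z_c$ (it stays true when $z_c$ grows) or *decreasing* in $z_c$ (it stays true when $z_c$ shrinks). The requirement states that
$$\psi(t-K,\dots,t+K)\quad\text{for all }t\in Q .$$

For a one-variable block $\theta$, the clause of $(*)$ is a conjunction of cut requirements. There is one for each $(B,\ell)$ whose letter carries $q_\theta$. We take $Q=P_B$, translate $\theta^\flat$ at the position $(B,\ell,z_0)$, and write a guard with endpoints $l,u$ as comparisons with $z_l$ and $z_u$. Guards occur positively. By negative non-adjacency, each $z_c$ with $c<0$ occurs only as an upper bound or only as a lower bound. This gives the required monotonicity.

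A *forward requirement* states, for some $B_0$ and all $t=s_0\in P_{B_0}$, that
$$\mathsf Q_1(B_1,\ell_1,s_1)\cdots\mathsf Q_n(B_n,\ell_n,s_n)\ \mu .\tag{2}$$
Each universal quantifier ranges over the positions with $s_j<t+1$. Each existential quantifier ranges over the positions with $s_j\ge t$. Once all $B_j,\ell_j$ are fixed, $\mu$ is a positive Boolean combination of atoms $s_j-s_i\in I$, with finite endpoints in $[-K,K]$, and of atoms
$$\mathrm{hold}_h(s_i,s_j):\quad t+1\le s_i\le s_j<t+2,\ \text{ and no }P_B\text{ with }h\in\mathrm{bad}(B)\text{ meets }[s_i,s_j).$$

For a forward block, the clause of $(*)$ is a conjunction of forward requirements. Indeed, the guards in $\gamma^\forall$ and $\gamma^\exists$ restrict the quantifiers of the standard translation as required. Moreover, $h\,\mathsf H_x\,\gamma$ holds at $(B,\ell,s)$ if and only if there is a later position $(B',\ell',s')$ such that $\gamma$ holds there, $\mathrm{hold}_h(s,s')$ is true, and the first $\ell'-1$ letters of $B'$ satisfy $h$. Both quantifier ranges depend only on $t$ and contain the positions at time $t$, so we can pass to prenex form. Hold atoms occur positively, and a negated interval atom is a disjunction of interval atoms.

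For a universal block, the clause of $(*)$ is a sentence $\forall\bar\imath\,\mu$ with $\mu$ quantifier-free. It is equivalent to saying that, for every timestamp $t$, $\mu$ holds for all $\bar\imath$ with timestamps below $t+1$. For the non-trivial direction, take $t$ to be the last timestamp. So this clause too is a conjunction of forward requirements.

#### Step 4: From forward requirements to cut requirements

After adding vacuous quantifiers, all forward requirements have the same number $n$ of quantifiers. Put $L=2^{n+1}K$. Introduce predicates $P_B^k$ for $|k|\le L$, with $P_B^0=P_B$, and the links $(P_B^{k+1},P_B^k)$ for $-L\le k<L$.

If these links are exact, then $P_B^k=P_B-k$. If they are only respected, then
$$P_B^k\supseteq P_B-k\quad(k\le0),\qquad\qquad P_B^k\subseteq P_B-k\quad(k\ge0).\tag{3}$$
Thus the record of the past may contain spurious events, and the forecast of the future may omit events.

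Call a valuation *sound* if it respects all links and has the following property.

> **(S)** Let $h\in H$, $u\in\bigcup_BP_B^1$ and $u'\ge u$. If no $P_B^1$ with $h\in\mathrm{bad}(B)$ meets $[u,u')$, then no $P_B$ with $h\in\mathrm{bad}(B)$ meets $[u+1,u'+1)$.

**Lemma 3.2.** *For each forward requirement one can compute an order formula $\psi(z_0,z_1)$ such that, for all $t\in P_{B_0}$:*

1. *in a sound valuation, $\psi(t,t+1)$ implies (2);*
2. *if the links are exact, (2) implies $\psi(t,t+1)$.*

*Proof.* We shift times that are close to each other into a common unit interval, where their metric relations become order relations.

*Clusters and offsets.* Let $s_0=t,s_1,\dots,s_n$ be reals. Put $r_j=\lfloor s_j\rfloor$ and $D_j=2^{n-j}K$. We process the indices in order and divide them into *clusters*. Each cluster has a half-open unit interval as its *host*.

- Index $0$ founds a cluster with host $[t,t+1)$.
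- If $j\ge1$ and $|r_j-r_i|\le D_j$ for some $i<j$, then $j$ joins the cluster of the least such $i$.
- Otherwise $j$ founds a cluster with host $[g,g+1)$. Here $g=r_j+D_j$ if $r_j<r_0$, and $g=r_j-D_j$ if $r_j>r_0$.

The *offset* of $j$ is the unique integer $k_j$ for which $u_j=s_j-k_j$ lies in the host of its cluster. It depends only on $s_0,\dots,s_j$. We claim:

- **(a)** If $i$ and $j$ lie in different clusters, then $|r_i-r_j|>K$.
- **(b)** $|k_j|\le L$. Moreover, $k_j\le0$ iff $s_j<t+1$, and $k_j\ge0$ iff $s_j\ge t$.

For (a), we show by induction that after index $j$ is processed, the $r$-values of indices in different clusters differ by more than $D_j$. This is clear if $j$ founds a cluster. If $j$ joins through $i$, and $i'<j$ is in another cluster, then $|r_j-r_{i'}|>D_{j-1}-D_j=D_j$. Since $D_n=K$, (a) follows.

For (b), let $f$ be the founder of the cluster of $j$. Following the joins from $j$ back to $f$ gives
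$$|r_j-r_f|\le D_{f+1}+\dots+D_n=D_f-K .$$
If $f=0$, then $k_j=\lfloor s_j-t\rfloor$ and (b) follows. Otherwise $|r_f-r_0|>D_f$ and $k_j=r_j-g$, so $|k_j|\le2D_f\le L$. If $r_f<r_0$, then $r_j\le g-K$ and $g<r_0$, so $k_j<0$ and $s_j<t$. If $r_f>r_0$, then $r_j\ge g+K$ and $g>r_0$, so $k_j>0$ and $s_j>t+1$. This proves (b).

*Definability.* Now fix integers $k_0=0,k_1,\dots,k_n$. Let $u_0=t,u_1,\dots,u_n$ be points in rows, and put $s_j=u_j+k_j$. Since $r_j=\lfloor u_j\rfloor+k_j$, order formulae in the $u_i$ can compare each $r_i-r_j$ with a constant. They can therefore describe the clusters and their founders. Using also $t+1$, we obtain an order formula $\mathrm{Off}_j$ in $u_0,\dots,u_j$ which says that $u_j$ lies in the host of its cluster. Equivalently, it says that $k_j$ is the offset of $j$.

Suppose all $\mathrm{Off}_j$ hold, and consider an atom $s_j-s_i\in I$. If $i$ and $j$ share a cluster, then $|u_j-u_i|<1$, so the atom is decided by $k_j-k_i$ and the sign of $u_j-u_i$. Otherwise $|s_j-s_i|>K$ by (a), so it is decided by the sign of $r_j-r_i$. Hence the atom is equivalent to an order formula.

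We translate $\mathrm{hold}_h(s_i,s_j)$ as follows: $i$ and $j$ lie in the cluster of $0$, $k_i=k_j=1$, $u_i\le u_j$, and no $P_B^1$ with $h\in\mathrm{bad}(B)$ meets $[u_i,u_j)$. By (a) and $K\ge2$, the first three conditions say precisely that $t+1\le s_i\le s_j<t+2$. So the translation is equivalent to the atom when the links are exact. By (S), it implies the atom in a sound valuation, provided that $u_i\in P_{B_i}^{k_i}$.

*The formula.* Translate the atoms of $\mu$ in this way, and replace the $j$-th quantifier of (2) by
$$\bigwedge_{B_j,\ell_j}\ \bigwedge_{-L\le k_j\le0}\forall u_j\,\big(u_j\in P_{B_j}^{k_j}\wedge\mathrm{Off}_j\to\cdots\big)$$
if it is universal, and by
$$\bigvee_{B_j,\ell_j}\ \bigvee_{0\le k_j\le L}\exists u_j\,\big(u_j\in P_{B_j}^{k_j}\wedge\mathrm{Off}_j\wedge\cdots\big)$$
if it is existential. Writing $z_0,z_1$ for $t,t+1$ gives $\psi$.

We prove (1) by induction from the matrix outwards. The matrix is positive, so the discussion of atoms covers it. Consider a universal quantifier and a position with $s_j<t+1$. By (b), its offset lies in $[-L,0]$. By (3), $s_j-k_j\in P^{k_j}_{B_j}$. So the translated quantifier covers this position. Now consider a witness $u_j$, with $k_j\ge0$, of a translated existential quantifier. By (3), $s_j=u_j+k_j$ lies in $P_{B_j}$, and by (b), $s_j\ge t$. So it is a witness in (2).

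If the links are exact, (b) makes $s_j\mapsto(k_j,u_j)$ a bijection between the original and the translated range of each quantifier. All atoms are then equivalent to their translations. This proves the second claim. ∎

The pair $(P_{B_0},\psi)$ is a cut requirement, because $\psi$ mentions no $z_c$ with $c<0$.

#### Step 5: From cut requirements to links

**Lemma 3.3.** *For each cut requirement $(Q,\psi)$ one can compute fresh predicates, links between them, and an order sentence $\Theta_{Q,\psi}$ with the following properties.*

1. *Every model of $\Theta_{Q,\psi}$ that respects the new links satisfies the requirement.*
2. *Suppose a valuation of the old predicates satisfies the requirement, and $t-K$ and $t+K$ lie in rows for all $t\in Q$. Then it extends to a model of $\Theta_{Q,\psi}$ in which the new links are exact.*

*Proof.* Take types over the old predicates at the rank of $\psi$. For a point $z$ in a row $[g,g+1)$, let $\mathrm{tp}(z)$ consist of the types of three structures: $(-\infty,g)$, the row with $z$ distinguished, and $[g+1,\infty)$. Each condition $\mathrm{tp}(z)=\kappa$ is an order formula.

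Suppose $z_{-K},\dots,z_K$ lie in consecutive rows, one in each. The line is the ordered sum of these rows and two rays. By composition, there is a computable set $\mathit{Acc}$ such that
$$\psi(z_{-K},\dots,z_K)\iff(\mathrm{tp}(z_{-K}),\dots,\mathrm{tp}(z_K))\in\mathit{Acc}.\tag{4}$$

For $0<|c|\le K$ and each value $\kappa$ of $\mathrm{tp}$, introduce predicates $X_{c,\kappa}$ and $Y_{c,\kappa}$. Join them by a path of $|c|$ links through fresh predicates. The path runs from $X_{c,\kappa}$ to $Y_{c,\kappa}$ if $c>0$, and in the opposite direction if $c<0$. For each $c<0$, fix one of the alternatives "increasing" and "decreasing" that $\psi$ satisfies. The sentence $\Theta_{Q,\psi}$ says the following.

- **(i)** Every $z\in Y_{c,\kappa}$ has $\mathrm{tp}(z)=\kappa$.
- **(ii)** For $c<0$, each row contains at most one point of $X_{c,\kappa}$. If $[g,g+1)$ contains one, then $[g+c,g+c+1)$ is a row and meets $Y_{c,\kappa}$.
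- **(iii)** For each $t\in Q$ there is $(\kappa_{-K},\dots,\kappa_K)\in\mathit{Acc}$ with $\mathrm{tp}(t)=\kappa_0$ such that:
  - for $c>0$, $t\in X_{c,\kappa_c}$;
  - for $c<0$, the row of $t$ contains some $t_c\in X_{c,\kappa_c}$, with $t_c\le t$ in the increasing case and $t_c\ge t$ in the decreasing case.

(1) We first show that $X_{c,\kappa}+c\subseteq Y_{c,\kappa}$. For $c>0$ this follows from the links. Let $c<0$ and $u\in X_{c,\kappa}$. By (ii), there is $v\in Y_{c,\kappa}$ with $\lfloor v\rfloor=\lfloor u\rfloor+c$. The links give $v-c\in X_{c,\kappa}$. This point is in the row of $u$, so it equals $u$ by (ii).

Now let $t\in Q$, and take the tuple and the points $t_c$ from (iii). Put $z_c=t+c$ for $c\ge0$ and $z_c=t_c+c$ for $c<0$. These points lie in consecutive rows, and $\mathrm{tp}(z_c)=\kappa_c$ by (i) and (iii). So $\psi(z_{-K},\dots,z_K)$ holds by (4). By monotonicity we may move each $z_c$ with $c<0$ to $t+c$.

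(2) Let $Q_{c,\kappa}=\{t\in Q:\mathrm{tp}(t+c)=\kappa\}$. For $c>0$, put $X_{c,\kappa}=Q_{c,\kappa}$. For $c<0$, let $X_{c,\kappa}$ contain one point from each row that meets $Q_{c,\kappa}$: its first point there in the increasing case, and its last in the decreasing case. Put $Y_{c,\kappa}=X_{c,\kappa}+c$, and interpret the predicates along each path as the intermediate shifts. The links are exact, and (i) and (ii) hold. By (4), the choice $\kappa_c=\mathrm{tp}(t+c)$ satisfies (iii). ∎

Apply Lemma 3.3, with disjoint sets of fresh predicates, to the cut requirements from Steps 3 and 4. Let $\Lambda$ be the set of all links. Let $\Theta$ be the conjunction of the resulting sentences with one more. It says that the $P_B$ are pairwise disjoint and not all empty, and that the earliest burst begins with a letter carrying $q_{\varphi_0}$.

**Lemma 3.4.** *If $\varphi_0$ is satisfiable, then $\Theta$ has a model in which all links are exact. If $\Theta$ has a sound model, then $\varphi_0$ is satisfiable.*

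*Proof.* Take a model of $(*)$ with bursts in $\mathcal B$ and put $P_B^k=P_B-k$. Choose $G$ so that the rows cover all points within distance $L+K$ of a timestamp. Part (2) of Lemmas 3.2 and 3.3 gives the first claim. In a sound model of $\Theta$, part (1) of these lemmas shows that all requirements of Step 3 hold. So the $P_B$ describe a model of $(*)$. ∎

#### Step 6: From links to messages

A *message* is a pair consisting of a non-empty subset of $\Lambda$ and a bit. For a set $e$ of predicates, let the bit $[G\in e]$ record whether $G\in e$, and define
$$\mathrm{out}(e)=\big(\{(X,Y)\in\Lambda:X\in e\},[G\in e]\big),\qquad \mathrm{in}(e)=\big(\{(X,Y)\in\Lambda:Y\in e\},[G\in e]\big).$$
If the set of links is empty, the value is instead the empty word $\epsilon$. Extend both maps to words letter by letter.

For a message $a$, let $\mathrm{bad}(a)$ be the union of the sets $\mathrm{bad}(B)$ for which $a$ contains the link $(P_B^1,P_B)$. By Step 2 these unions are linearly ordered by inclusion. Hence we can order the messages linearly so that
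$$a\le b\ \Longrightarrow\ \mathrm{bad}(a)\subseteq\mathrm{bad}(b).\tag{5}$$
Call a word of shape (1) *admissible* if, with $w_0=w_{m+1}=\epsilon$,
$$\mathrm{out}(w_r)\sqsubseteq\mathrm{in}(w_{r+1})\qquad(0\le r\le m).$$

**Lemma 3.5.** *If all links are exact in a valuation, its word is admissible. Every admissible word is the word of a sound valuation.*

*Proof.* Exact links give $\mathrm{out}(w_r)=\mathrm{in}(w_{r+1})$ for $0\le r\le m$, which proves the first claim.

Given an admissible word, fix a factorisation witnessing each embedding. It matches every letter of $w_r$ that has a non-empty $\mathrm{out}$ with a letter of $w_{r+1}$, preserving order. We place $w_r$ in $[r,r+1)$ at strictly increasing times, with its first letter at $r$. The final letter $\{G\}$ goes at $m+1$.

The placement of $w_1$ is otherwise arbitrary. Once $w_r$ is placed, put each matched letter of $w_{r+1}$ exactly one unit after its partner, and call its time a *matched point*. The bits ensure that a matched letter lands on $r+1$ precisely when it is the first letter of $w_{r+1}$. By density, the remaining letters can be placed in the correct order. Partners carry the same message, so every link is respected.

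We prove (S) by contraposition. Let $u\in\bigcup_BP^1_B$, and suppose that $s\in P_B\cap[u+1,u'+1)$ with $h\in\mathrm{bad}(B)$. Let $a$ be the $\mathrm{in}$-message at $s$, so that $h\in\mathrm{bad}(a)$. The point $u+1$ is matched. So there is a last matched point $s'\le s$, and $s'\ge u+1$. By the definition of $\sqsubseteq$, the $\mathrm{in}$-message $b$ at $s'$ satisfies $a\le b$. By (5), $h\in\mathrm{bad}(b)$. But $b$ is also the $\mathrm{out}$-message at $s'-1$. Hence $s'-1\in P_{B'}^1\cap[u,u')$ for some $B'$ with $h\in\mathrm{bad}(B')$. ∎

Let $\mathcal A$ be the finite automaton for $\Theta$ from Section 3.2. By Lemmas 3.4 and 3.5, **$\varphi_0$ is satisfiable if and only if $\mathcal A$ accepts an admissible word**.

#### Step 7: The channel system

Add a new least message $\triangleleft$. We build a priority system with two channels, called source and target. It guesses a word of shape (1) from right to left, and checks in its control that $\mathcal A$ accepts this word.

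The system starts with empty channels and writes $\triangleleft$ to the source. It then handles $w_m,\dots,w_1$ in turn. For each letter $e$ of $w_r$, from right to left, it reads $\mathrm{out}(e)$ from the source and writes $\mathrm{in}(e)$ to the target. At the end of $w_r$ it reads $\triangleleft$ from the source, writes $\triangleleft$ to the target, and exchanges their roles. After $w_1$ it reads $\triangleleft$ from the source and enters a final state.

The marker $\triangleleft$ remains the newest message of its channel until it is read, and it is smaller than all other messages there. So it takes part in no superseding step, and reading it empties the channel. A superseding step in a partly written or partly read word is also a superseding step of the whole word. Therefore the words that can be read after writing $\triangleleft v$ are exactly the words $\triangleleft u$ with $u\sqsubseteq v$.

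It follows that the final state is reachable with empty channels if and only if $\mathcal A$ accepts an admissible word. The whole construction is primitive recursive, so Theorem 2.2(3) gives membership in $\mathbf F_{\varepsilon_0}$.

If $H=\emptyset$, then (S) is vacuous, and Lemma 3.5 holds with the subword order in place of $\sqsubseteq$. We run the same system as a lossy system, in which a run that loses $\triangleleft$ cannot finish. Theorem 2.2(2) gives membership in $\mathbf F_{\omega^\omega}$. This completes the proof of Theorem 3.1. ∎

## 4. Satisfiability Checking with Two Variables: Lower Bounds

We now show that the chain condition is necessary and that the upper bounds are tight.

**Theorem 4.1.** *Consider formulae with two freeze variables, over finite timed words.*

1. *Satisfiability of $\mathsf{FwTPTL}[H]$, with the chain $H$ as part of the input, is $\mathbf F_{\varepsilon_0}$-hard.*
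2. *For every fixed $H$ that is not a chain, satisfiability of $\mathsf{FwTPTL}[H]$ is undecidable.*

### 4.1. Encoding Runs of Channel Systems

Take a system with messages $1,\dots,d$, channels $1,\dots,m$, and configurations $C_{\mathrm{init}}$ and $C_{\mathrm{fin}}$. Encode a configuration $C=(q,w_1,\dots,w_m)$ as
$$\langle C\rangle=q\,\#_1w_1\cdots\#_mw_m\dashv .$$
Put $\pi(a)=a$ for a message $a$. Put $\pi(a)=0$ for the *control symbols*, namely the states, the $\#_i$ and $\dashv$.

We use the propositions $\mathit{tick}$ and, for each symbol $a$, $\mathit{in}_a$ and $\mathit{out}_a$. For a word $v$ over these, let $\mathrm{in}(v)$ and $\mathrm{out}(v)$ be the sequences of subscripts of its $\mathit{in}$ and $\mathit{out}$ letters.

There is a regular language $\mathit{Step}$ such that
$$\{(\mathrm{in}(v),\mathrm{out}(v)):v\in\mathit{Step}\}=\{(\langle D'\rangle,\langle D\rangle):D\to D'\text{ is a reliable step}\}.$$
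Its automaton guesses a rule, checks the format of both codes, and produces $\mathit{in}_a\,\mathit{out}_a$ for each symbol $a$ that the rule leaves unchanged. It treats the state and the one affected message as the rule prescribes.

Let $v_{\mathrm{fin}}$ spell $\langle C_{\mathrm{fin}}\rangle$ in $\mathit{out}$ letters, and let $v_{\mathrm{init}}$ spell $\langle C_{\mathrm{init}}\rangle$ in $\mathit{in}$ letters. Runs will be written backwards, as words in
$$R=\mathit{tick}\ v_{\mathrm{fin}}\ (\mathit{tick}\ \mathit{Step})^*\ \mathit{tick}\ v_{\mathrm{init}}\ \mathit{tick}.$$
A *segment* is the factor between two consecutive ticks. Both reductions use the following formulae.

- **Untimed shape.** The formula $\varphi_1$ says that each position carries exactly one of the above propositions, and that they spell a word of $R$. It is an LTL formula, with fresh propositions for an accepting run of an automaton for $R$.
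- **Timing.** Timestamps are distinct, and consecutive ticks are one unit apart:
$$\varphi_2=\Box^{\mathsf{ns}}x.\Box(T-x>0)\ \wedge\ \Box^{\mathsf{ns}}\Big(\neg\mathit{tick}\vee\Box\bot\vee x.\big(\neg\mathit{tick}\ \mathsf U\ (\mathit{tick}\wedge T-x=1)\big)\Big).$$
- **Copying.** Every $\mathit{out}$ letter has a copy in the next segment:
$$\varphi_3=\bigwedge_a\Box^{\mathsf{ns}}\big(\neg\mathit{out}_a\vee x.\Diamond(T-x=1\wedge\mathit{in}_a)\big).$$

Finally, with $\mathit{out}=\bigvee_a\mathit{out}_a$, define the forward block
$$\mathrm{gap}(h)=x.\Big(\neg\mathit{out}\ \mathsf U\ \big(\mathit{out}\wedge T-x<1\wedge z.\Diamond(T-x=1\wedge h\,\mathsf H_x\,(T-z=1))\big)\Big).$$

Assume $\varphi_1\wedge\varphi_2\wedge\varphi_3$. A letter $\mathit{out}_a$ with $a\ne{\dashv}$, at time $t$, has a next $\mathit{out}$ letter in the same segment, say at time $t'$. At the former, $\mathrm{gap}(h)$ says exactly that **all positions with timestamps in $[t+1,t'+1)$ satisfy $h$**.

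For consecutive segments $v,v'$, copying embeds the code $\mathrm{out}(v)$ as a subword of the code $\mathrm{in}(v')$. A code contains exactly one state and one occurrence of every other control symbol. So all control symbols of $\mathrm{in}(v')$ are copies, including its first and last symbols.

### 4.2. Proof of Theorem 4.1

(1) For $0\le p\le d$, let $h_p=\bigwedge_{\pi(b)>p}\neg\mathit{in}_b$. These formulae form a chain. Put
$$\varphi_4=\bigwedge_{a\ne\dashv}\Box^{\mathsf{ns}}\big(\neg\mathit{out}_a\vee\mathrm{gap}(h_{\pi(a)})\big).$$

Take a model of $\varphi_1\wedge\dots\wedge\varphi_4$ and consecutive segments with $\mathrm{out}(v)=\langle C\rangle$ and $\mathrm{in}(v')=\langle D\rangle$. By $\varphi_4$, every symbol $b$ between the copy of $a$ and the next copy has $\pi(b)\le\pi(a)$. Such a $b$ is a message, so there is none when $a$ is a control symbol. Hence $C$ and $D$ have the same state, and each channel of $C$ is $\sqsubseteq$-below the same channel of $D$. That is, $D$ reaches $C$ by superseding steps. Reading the segments from last to first gives a priority run from $C_{\mathrm{init}}$ to $C_{\mathrm{fin}}$.

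Conversely, split such a run into reliable steps separated by possibly empty sequences of superseding steps. Listing the reliable steps backwards gives a word of $R$. Each superseding sequence gives an embedding between the codes in consecutive segments, with the above bounds on $\pi$. Put the ticks at $0,1,2,\dots$, and place the segments one after another. Put each matched $\mathit{in}$ letter one unit after its partner, and fit in the other letters by density. Positions that are not $\mathit{in}$ letters satisfy every $h_p$. So, once labelled with an accepting run for $R$, this word satisfies $\varphi_1\wedge\dots\wedge\varphi_4$. The reduction is elementary, and Theorem 2.2(3) gives the claim.

(2) Choose $h,h'\in H$ such that $h\wedge\neg h'$ and $h'\wedge\neg h$ are both satisfiable. Take the propositions of Section 4.1 distinct from those of $H$, and add two more, $o_{\mathrm{in}}$ and $o_{\mathrm{out}}$. An LTL formula $\varphi_5$ says the following.

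- $o_{\mathrm{in}}$ holds if and only if the number of $\mathit{in}$ letters since the latest tick, counting the current position, is odd. Likewise for $o_{\mathrm{out}}$ and $\mathit{out}$ letters.
- $h\wedge\neg h'$ holds wherever $o_{\mathrm{in}}$ holds, and $h'\wedge\neg h$ holds everywhere else.

Put
$$\varphi_6=\bigwedge_{a\ne\dashv}\Box^{\mathsf{ns}}\Big(\neg\mathit{out}_a\vee\big(o_{\mathrm{out}}\wedge\mathrm{gap}(h)\big)\vee\big(\neg o_{\mathrm{out}}\wedge\mathrm{gap}(h')\big)\Big).$$

In a model of $\varphi_1\wedge\varphi_2\wedge\varphi_3\wedge\varphi_5\wedge\varphi_6$, the value of $o_{\mathrm{in}}$ is constant from each copy up to, but excluding, the next copy in the same segment. So no $\mathit{in}$ letter lies strictly between them. Hence $\mathrm{out}(v)=\mathrm{in}(v')$ for consecutive segments, and the model describes a reliable run.

Conversely, encode a reliable run as in (1), and label it so that $\varphi_5$ holds. The copy of the $j$-th $\mathit{out}$ letter of a segment is the $j$-th $\mathit{in}$ letter of the next. The parities agree, so $\varphi_6$ holds. Theorem 2.2(1) gives undecidability. ∎

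**Corollary 4.2.** *Over finite timed words:*

1. *Satisfiability of $\mathsf{FwTPTL}[H]$ is decidable if and only if $H$ is a chain.*
2. *For $H=\emptyset$ it is $\mathbf F_{\omega^\omega}$-complete.*
3. *With the chain $H$ as part of the input it is $\mathbf F_{\varepsilon_0}$-complete. This problem has no primitive recursive reduction to satisfiability of future MTL or of partially adjacent 1-TPTL.*

*Proof.* Combine Theorems 3.1 and 4.1. The lower bound in (2) holds because future MTL translates into $\mathsf{NA}^-$. By (2) and mirroring, both target problems in (3) lie in $\mathbf F_{\omega^\omega}$. ∎

## 5. Expressiveness of Forward TPTL

Let $\mathsf{BTPTL}$ be generated from literals by one-variable blocks, universal blocks without $\boxminus$, and closed blocks $x.\delta$, where
$$\delta::=\varphi\mid T-y\in I\mid\delta\wedge\delta\mid\delta\vee\delta\mid y.\delta\mid\Diamond\delta$$
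and $\varphi$ ranges over $\mathsf{BTPTL}$. Formulae built in this way from $\Diamond$ alone were studied by Bouyer, Chevalier and Markey [6].

A block $x.\delta$ visits only positions at or after the one where it is evaluated. It therefore becomes a forward block when we put a fresh anchor in front and insert the redundant guards. So $\mathsf{BTPTL}$ is a subclass of $\mathsf{FwTPTL}[\emptyset]$, and it is decidable by Theorem 3.1.

**Theorem 5.1.** *$\mathsf{BTPTL}$ contains $\mathsf{NA}^-$ and is effectively closed under Boolean operations. Over finite timed words, its two-variable formula*
$$\chi=\Diamond\Big(x.\Diamond(T-x>2)\ \wedge\ x.\Box\,y.\Box\,(T-y\le1\vee T-x\ge2)\Big)$$
*is equivalent to no formula of 1-TPTL, even with Until, Since and unrestricted intervals.*

*Proof.* The inclusion, and closure under $\wedge$ and $\vee$, hold by definition. Negation exchanges the two kinds of multi-variable blocks. In a one-variable block we use
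$$\neg(\alpha\,\mathsf U\,\alpha')\equiv\Box\neg\alpha'\vee\big(\neg\alpha'\ \mathsf U\ (\neg\alpha\wedge\neg\alpha')\big)$$
and its mirror image. Complementing the guards exchanges left and right endpoints, which preserves negative non-adjacency.

Now let $x.\alpha_0$ be any closed 1-TPTL formula. Let $K\ge1$ bound the absolute values of its finite endpoints, and let $e$ be its nesting depth of freeze quantifiers. For each subformula $x.\alpha$, regard $\alpha$ as an LTL formula over its literals, guards and maximal freeze subformulae. Choose $n$ larger than the quantifier ranks of the first-order translations of all these LTL formulae. We use the standard fact that the rank-$n$ type of a word is unchanged when a run of at least $2^n$ equal letters is replaced by another such run of the same letter.

*The two words.* Choose a positive irrational $\eta<1/(6(2^n+2))$. Let $\rho$ have events at $0,\eta,2\eta,\dots,D$, all with the same letter. Put
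$$Z_j=[\,j(K+1),\ D-j(K+1)\,].$$
Take $D$ so large that $[t_0,t_0+2]\subseteq Z_{e+1}$ for some event $t_0$. Obtain $\rho'$ by deleting the events in
$$(t_0,\,t_0+\tfrac23)\cup(t_0+\tfrac43,\,t_0+2).$$
No two events are a non-zero integer apart. Every open unit interval in $[0,D]$ has an untouched subinterval of length $1/6$, and so contains at least $2^n$ events of $\rho'$.

The word $\rho'$ satisfies $\chi$ with witness $t_0$, because its events in $(t_0,t_0+2)$ are at most $2/3$ apart. The word $\rho$ does not. Indeed, if $t$ is an event with $t+2<D$, then the first event after $t$ and the last event before $t+2$ are more than one unit apart.

*Indistinguishability.* We show by induction on $j\le e$ that every literal, and every subformula $x.\alpha$ of freeze depth at most $j$, has two properties:

- it has the same value in $\rho$ and $\rho'$ at each common event;
- it is constant on the events of $\rho$ in $Z_j$.

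This is clear for literals. Consider $x.\alpha$ at an event $t$ of either word. Label each event $s$ with the values of the literals and maximal freeze subformulae of $\alpha$. Label it also with the cell containing $s-t$ in the partition of $\mathbb R$ into the integers $-K,\dots,K$ and the remaining open intervals. Only $t$ receives the cell $\{0\}$, so the rank-$n$ type of the labelled word determines the value of $x.\alpha$ at $t$.

Suppose $t\in Z_j$. By induction, the events in $Z_{j-1}$ form $K+1$ runs of equal labels, then $t$, then another $K+1$ runs. Each run covers an open unit interval and so has length at least $2^n$. The labels of these runs and of $t$, and the labelled prefix and suffix outside $Z_{j-1}$, depend neither on $t$ nor on the word. So the type is the same for all such $t$ in both words.

Suppose $t\notin Z_j$. Then $[t_0,t_0+2]$ lies inside $Z_{j-1}$ and at distance more than $K$ from $t$. All deleted events therefore belong to a single run of equal labels. This run keeps at least $2^n$ events, namely those between $t_0+\frac23$ and $t_0+\frac43$. So the types agree again.

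Thus $x.\alpha_0$ has the same value at the first positions of $\rho$ and $\rho'$, and it is not equivalent to $\chi$. ∎

In particular, $\mathsf{BTPTL}$ and its mirror image together are strictly more expressive than partially adjacent 1-TPTL.

## 6. Conclusion

Over finite timed words, the decidability of partially adjacent 1-TPTL extends to Forward TPTL, where any number of variables may carry adjacent guards. The proof rests on an asymmetry: spurious events in the record of the past cannot help a universal obligation, and events missing from the forecast of the future cannot help an existential one. Invariants in the second time unit preserve decidability exactly when they form a chain. With the chain as input, they raise the complexity from $\mathbf F_{\omega^\omega}$ to $\mathbf F_{\varepsilon_0}$. We leave open the exact complexity for a fixed non-empty chain.
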